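\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\Co}{\mathcal A}
\newcommand{\coop}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\suc}{\mathit{succ}}
\newcommand{\out}{\mathit{out}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\last}{\mathit{last}}
\newcommand{\av}{\mathit{av}}
\newcommand{\tr}{\mathit{tr}}
\newcommand{\at}[1]{\mathsf{#1}}
\newcommand{\PSPACE}{\textup{PSPACE}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}
\renewcommand{\phi}{\varphi}

\title{Bisimulations for Memoryless Strategic Abilities:\\
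a Hennessy--Milner Theorem on Image-Finite Structures,\\
with Depth and Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We define tracking bisimulations for ATL$^*$ with imperfect information and
memoryless strategies, under the objective and the subjective semantics. They
preserve formulas on arbitrary game structures and properly generalise the
bisimulations of Belardinelli, Condurache, Dima, Jamroga and Knapik. On
image-finite structures they characterise logical equivalence exactly. We then
determine the cost of exactness. On structures with $n$ states, the worst-case
nesting depth needed to separate two inequivalent states is
$e^{(1+o(1))\sqrt{n\ln n}}$. Logical equivalence of explicitly given finite
structures is \PSPACE-complete, already for two agents with perfect
information. Hence no notion of bisimilarity decidable in the polynomial
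hierarchy is exact, unless that hierarchy equals \PSPACE. Fixing the width of a
tracking bisimulation gives a sound but incomplete test, which is
$\Pi^P_2$-complete.
\end{abstract}

\section{Introduction}

Alternating-time temporal logic ATL$^*$~\cite{AHK} describes what coalitions of
agents can enforce. When the agents see only part of the state, verification is
usually carried out with memoryless strategies~\cite{Schobbens}, because perfect
recall makes it undecidable~\cite{DT}. The memoryless problem is still expensive,
so one would like to replace a model by a smaller one with the same properties.
In the classical setting of perfect information and perfect recall, alternating
bisimulation says exactly when this can be done, and it is decidable in
polynomial time~\cite{AHKV}.

For imperfect information and memoryless strategies, Belardinelli, Condurache,
Dima, Jamroga and Knapik~\cite{BCDJK} defined a bisimulation that matches partial
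strategies on common knowledge neighbourhoods. Their main theorem states that it
preserves ATL$^*$, both objectively and subjectively. They also showed that the
converse fails under both semantics, and gave necessary conditions for logical
equivalence that fall short of a characterisation. Two questions remained open:
which relation captures logical equivalence, and how hard it is to check
bisimilarity.

In this paper we strengthen their preservation theorem to an equivalence on
image-finite structures, and make it quantitative on finite ones. Our relation
gives up locality in two ways. A strategy is answered as a whole, and a state of
one model is followed by a finite \emph{set} of states of the other. The lower
bounds explain this loss. The sets cannot be bounded in size, and no definition
in the style of~\cite{BCDJK} can be exact unless the polynomial hierarchy
collapses. Both facts hold even with perfect information, so imperfect recall
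alone is enough to cause them.

\subsection{Outline and Contributions}

Section~\ref{sec:setting} fixes the framework. Strategies are memoryless
throughout, and all theorems hold for both semantics.

In Section~\ref{sec:bisim} we introduce tracking bisimulations and prove that
they preserve ATL$^*$ on all structures (Theorem~\ref{thm:pres}). Their
\emph{width} is the size of the sets just mentioned. The bisimulations
of~\cite{BCDJK} form a proper subclass of those of width one.

In Section~\ref{sec:HM} we prove the converse for image-finite structures
(Theorem~\ref{thm:HM}). We also show that on $n$ states it suffices to consider
formulas of depth $O(n^3g(n))$, where $g$ is Landau's function
(Theorem~\ref{thm:upper}).

In Section~\ref{sec:case} we encode finite automata in deterministic two-agent
structures with perfect information. This shows that linear width and depth
$g(n-10)$ can be necessary (Theorems~\ref{thm:width} and~\ref{thm:lower}).

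Section~\ref{sec:complexity} treats explicitly given finite structures. Logical
equivalence is \PSPACE-complete. For the formulas about a single agent, it is
hard even when one of the two structures is a fixed one with eight states
(Theorem~\ref{thm:pspace}). For each fixed width, bisimilarity is
$\Pi^P_2$-complete (Theorem~\ref{thm:pi2}). As a by-product, the bounds
``NP-hard and in $\Sigma^P_5$'' for the relation of~\cite{BCDJK} improve to
``$\Pi^P_2$-hard and in $\Sigma^P_3$''.

\subsection{Related Work}

\para{Bisimulations for strategic logics.}
Apart from~\cite{BCDJK}, the closest work is the Hennessy--Milner theorem of
Belardinelli, Dima, Malvone and \c{T}iplea~\cite{BDMT}. It concerns perfect
recall, a common knowledge semantics and a language with a yesterday operator,
and its bisimilarity is undecidable. The counterexamples to the Hennessy--Milner
property in these two papers concern the relations defined there, so they do not
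conflict with our result. Matching whole strategies is an older idea. It
underlies alternating trace containment~\cite{AHKV}, and non-local equivalences
for imperfect information appear in~\cite{DJ,Melissen}. The device of taking one
conjunct for each opposing strategy is used for a single step
in~\cite[Theorem~15]{BCDJK}. A recent abstraction for memoryless reachability and
safety abilities under perfect information is given in~\cite{SJK}.

\para{Automata and temporal logic.}
Once two strategies are fixed, our trackers are the forward-backward simulations
of Lynch and Vaandrager~\cite{LV}. Bounding their width follows the idea of
Etessami's multi-pebble simulations~\cite{Etessami}. The role of Landau's function
for unary automata is well known~\cite{Chrobak}, as is the inability of LTL to
count repetitions~\cite{Wolper,KS}. The main obstacle to using these tools here
is that nested strategic operators can normally detect the branching of an
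automaton. The construction in Section~\ref{sec:case} hides this branching.

\section{The Formal Setting}\label{sec:setting}

We use the framework of~\cite{BCDJK}. Initial states and the actions along runs
are omitted, as formulas do not refer to them.

\subsection{Game Structures}

\begin{definition}
A \emph{concurrent game structure with imperfect information} (iCGS) is a tuple
$\G=\langle Ag,AP,S,Act,\{\sim_i\}_{i\in Ag},\av,\to,\pi\rangle$. The sets $Ag$ of
agents and $Act$ of actions are finite and non-empty, the sets $AP$ of atoms and
$S$ of states are non-empty, and:
\begin{itemize}
\item each $\sim_i$ is an equivalence relation on $S$;
\item $\av(i,s)\subseteq Act$ is the non-empty set of actions available to $i$ at
$s$, and depends only on $i$ and the $\sim_i$-class of $s$;
\item ${\to}\subseteq S\times Act^{Ag}\times S$, and $s$ has a successor under
$\vec a$ iff $a_i\in\av(i,s)$ for all $i$;
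\item $\pi:S\to2^{AP}$ labels the states.
\end{itemize}
\end{definition}

The structure is \emph{deterministic} if the successor under each available joint
action is unique. It has \emph{perfect information} if each $\sim_i$ is the
identity.

\para{Strategies and outcomes.}
A \emph{strategy} $\sigma$ for a coalition $A\subseteq Ag$ chooses, for every
$i\in A$ and every $\sim_i$-class, an action available to $i$ there. We write
$\suc(s,\sigma)$ for the set of successors of $s$ under joint actions that agree
with $\sigma$ at $s$. This set is never empty. For $T\subseteq S$ let
$\suc(T,\sigma)=\bigcup_{s\in T}\suc(s,\sigma)$.

The two semantics differ only in the set $I_A(q)$ of states from which a strategy
must succeed. In the \emph{objective} semantics $I_A(q)=\{q\}$. In the
\emph{subjective} semantics\footnote{Read literally, the subjective definition
in~\cite{BCDJK} gives the empty coalition no outcomes, so that its operator is
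always true. That reading is covered by leaving $\emptyset$ out of the family
$\Co$ below.}
$I_A(q)=\{q\}\cup\{s\mid s\sim_iq\text{ for some }i\in A\}$.
A \emph{$\sigma$-path} is a sequence $\lambda$ of states with
$\lambda[j+1]\in\suc(\lambda[j],\sigma)$ at each step. We denote by
$\out(q,\sigma)$ the set of infinite $\sigma$-paths starting in $I_A(q)$, and by
$\pre(q,\sigma)$ the set of finite non-empty ones. Every member of
$\pre(q,\sigma)$ extends to a member of $\out(q,\sigma)$.

An iCGS is \emph{image-finite} if every state has finitely many successors and,
in the subjective case, all $\sim_i$-classes are finite. Thus every deterministic
iCGS is image-finite for the objective semantics.

\subsection{The Logic ATL$^*$}

State formulas $\phi$, or simply \emph{formulas}, and path formulas $\psi$ are
given by
\[
\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid\coop{A}\psi,\qquad
\psi::=\phi\mid\neg\psi\mid\psi\wedge\psi\mid X\psi\mid\psi\,U\,\psi .
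\]
Path formulas are interpreted as in LTL, a state formula being evaluated at the
first state of the path. An atom $p$ holds at $q$ iff $p\in\pi(q)$, and
\[
q\models\coop{A}\psi\quad\text{iff}\quad
\text{$A$ has a strategy $\sigma$ with $\lambda\models\psi$ for all
$\lambda\in\out(q,\sigma)$.}
\]
The \emph{depth} of a formula is the maximal number of nested occurrences of $X$,
$U$ and strategic operators.

From now on we fix one of the two semantics and a family $\Co$ of coalitions. An
\emph{$\Co$-formula} mentions only coalitions in $\Co$. The choice $\Co=\{A\}$
gives the \emph{$A$-formulas} of~\cite{BCDJK}, and $\Co=2^{Ag}$ gives full
ATL$^*$. We write $q\equiv q'$ if $q$ and $q'$ satisfy the same $\Co$-formulas.

\section{Simulations and Bisimulations}\label{sec:bisim}

Let $\G$ and $\G'$ be iCGS with the same agents and atoms. A relation
$Z\subseteq S\times S'$ is extended position by position to sequences of equal
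length.

\subsection{Tracking Bisimulations}

We first describe how the paths of one strategy follow those of another.

\begin{definition}[Tracker]
Let $\sigma$ in $\G$ and $\sigma'$ in $\G'$ be strategies for $A$. A
\emph{$Z$-tracker for $(\sigma,\sigma')$} is a set $W$ of pairs $(T,s')$, with
$T\subseteq S$ finite and non-empty and $s'\in S'$, such that for all
$(T,s')\in W$:
\begin{enumerate}
\item[(T1)] $s\,Z\,s'$ for every $s\in T$;
\item[(T2)] for every $t'\in\suc(s',\sigma')$ there is
$T_1\subseteq\suc(T,\sigma)$ with $(T_1,t')\in W$.
\end{enumerate}
It \emph{covers} $(q,q')$ if for every $s'\in I_A(q')$ there is
$T\subseteq I_A(q)$ with $(T,s')\in W$. It has \emph{width $\kappa$} if
$|T|\le\kappa$ for all $(T,s')\in W$.
\end{definition}

\begin{definition}[Tracking bisimulation]\label{def:bisim}
A relation $Z\subseteq S\times S'$ is a \emph{tracking simulation} for $\Co$ if
$q\,Z\,q'$ implies that
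\begin{enumerate}
\item $\pi(q)=\pi'(q')$;
\item for every $A\in\Co$ and every strategy $\sigma$ for $A$ in $\G$, there are
a strategy $\sigma'$ for $A$ in $\G'$ and a $Z$-tracker for $(\sigma,\sigma')$
that covers $(q,q')$.
\end{enumerate}
It is a \emph{tracking bisimulation} if $Z^{-1}$ is a tracking simulation too.
The bisimulation has \emph{width $\kappa$} if all the trackers, in both
directions, can be chosen of width $\kappa$.
\end{definition}

Intuitively, $T$ lists candidates for matching $s'$, and the choice among them may
be postponed. Note also that the answer $\sigma'$ may depend on the pair
$(q,q')$.

\subsection{Preservation Theorem}

The following proposition relates trackers to outcomes.

\begin{proposition}\label{prop:runs}
Given $Z,q,q',\sigma,\sigma'$, consider these statements:
\begin{enumerate}
\item[(i)] some $Z$-tracker for $(\sigma,\sigma')$ covers $(q,q')$;
\item[(ii)] for every $\lambda'\in\out(q',\sigma')$ there is
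$\lambda\in\out(q,\sigma)$ with $\lambda\,Z\,\lambda'$;
\item[(iii)] for every $h'\in\pre(q',\sigma')$ there is $h\in\pre(q,\sigma)$ with
$h\,Z\,h'$.
\end{enumerate}
Then (i) implies (ii), and (ii) implies (iii). If $\G$ is image-finite, all three
are equivalent.
\end{proposition}

\begin{proof}
Let $W$ be as in (i) and let $\lambda'\in\out(q',\sigma')$. Covering and (T2) give
sets $T_0\subseteq I_A(q)$ and $T_{j+1}\subseteq\suc(T_j,\sigma)$ with
$(T_j,\lambda'[j])\in W$ for all $j$. Consider the tree of finite $\sigma$-paths
$h$ with $h[j]\in T_j$ at every position. Each level is finite. Each level is also
non-empty, because every state of $T_{j+1}$ has a $\sigma$-predecessor in $T_j$.
By K\"onig's lemma the tree has an infinite branch $\lambda$, and
$\lambda\,Z\,\lambda'$ by (T1). This proves (ii). To derive (iii), extend $h'$ to
an outcome, apply (ii), and truncate.

For the last claim, put
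$T(h')=\{\last(h)\mid h\in\pre(q,\sigma),\ h\,Z\,h'\}$ for
$h'\in\pre(q',\sigma')$. These sets satisfy
\begin{equation}\label{eq:rec}
T(s')=\{s\in I_A(q)\mid s\,Z\,s'\},\qquad
T(h't')=\{t\in\suc(T(h'),\sigma)\mid t\,Z\,t'\}.
\end{equation}
Statement (iii) says that none of them is empty. If $\G$ is image-finite they are
finite, so the pairs $(T(h'),\last(h'))$ form a tracker covering $(q,q')$.
\end{proof}

\begin{theorem}\label{thm:pres}
Let $Z$ be a tracking bisimulation for $\Co$ between arbitrary iCGS. If
$q\,Z\,q'$, then $q\equiv q'$.
\end{theorem}

\begin{proof}
We show by simultaneous induction that $Z$-related states agree on state
$\Co$-formulas, and $Z$-related infinite paths agree on path $\Co$-formulas. Atoms
are handled by Definition~\ref{def:bisim}(1), and the Boolean cases are clear.
Related paths have related first states and related suffixes. This settles $X$,
$U$, and state formulas used as path formulas.

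Suppose that $\sigma$ witnesses $q\models\coop{A}\psi$, and take $\sigma'$ from
Definition~\ref{def:bisim}(2). By Proposition~\ref{prop:runs}, each
$\lambda'\in\out(q',\sigma')$ is related to some $\lambda\in\out(q,\sigma)$. Since
$\lambda\models\psi$, the induction hypothesis gives $\lambda'\models\psi$. Thus
$q'\models\coop{A}\psi$. The converse follows by using $Z^{-1}$.
\end{proof}

\subsection{Discussion}

We now check that Theorem~\ref{thm:pres} contains the preservation theorem
of~\cite[Theorem~8]{BCDJK}. Let $A\ne\emptyset$. The \emph{neighbourhood} $C_A(q)$
is the class of $q$ under the equivalence generated by the $\sim_i$ with
$i\in A$. A \emph{partial strategy} on a neighbourhood is the restriction of a
strategy for $A$ to it.

A relation $R$ is a simulation in the sense of~\cite[Definition~5]{BCDJK} if the
following holds. For all neighbourhoods $C,C'$ such that $R$ meets $C\times C'$
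there is a map $ST_{C,C'}$ from partial strategies on $C$ to partial strategies on
$C'$, and $q\,R\,q'$ implies:
\begin{enumerate}
\item[(a)] $\pi(q)=\pi'(q')$;
\item[(b)] if $i\in A$ and $r'\sim'_iq'$, then $r\,R\,r'$ for some $r\sim_iq$;
\item[(c)] for each partial strategy $\sigma$ on $C_A(q)$ and each
$t'\in\suc(q',ST_{C_A(q),C_A(q')}(\sigma))$, there is $t\in\suc(q,\sigma)$ with
$t\,R\,t'$;
\item[(d)] if also $r\,R\,q'$, then $C_A(r)=C_A(q)$.
\end{enumerate}
When $R$ and $R^{-1}$ are both such simulations, we call $R$ a
\emph{neighbourhood bisimulation} for $A$.

\begin{proposition}\label{prop:old}
Under either semantics, every neighbourhood bisimulation for $A$ is a tracking
bisimulation for $\{A\}$ of width $1$.
\end{proposition}

\begin{proof}
Suppose that $q\,R\,q'$, $r\,R\,r'$ and $r'\in C_A(q')$. Applying (b) along a chain
from $q'$ to $r'$ gives $r_1\in C_A(q)$ with $r_1\,R\,r'$. By (d),
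$C_A(r)=C_A(q)$. So for each $C'$ there is at most one $C$ such that $R$ meets
$C\times C'$.

Given $\sigma$, let $\sigma'$ be $ST_{C,C'}(\sigma|_C)$ on $C'$ if this $C$
exists, and any partial strategy otherwise. This defines a strategy, because each
$\sim'_i$-class with $i\in A$ lies in one neighbourhood. By (c), the set
$\{(\{s\},s')\mid s\,R\,s'\}$ is an $R$-tracker for $(\sigma,\sigma')$. By (b) it
covers every pair in $R$. The same argument applies to $R^{-1}$.
\end{proof}

The inclusion is proper already at width one.

\begin{example}
Take one agent with one action and perfect information, and give all states the
same label. Let $\G$ be a cycle of length two and $\G'$ a single loop. Then
$S\times S'$ is a tracking bisimulation of width $1$. There is no non-empty
neighbourhood bisimulation: by (c) it would relate both states of $\G$ to the
loop, contradicting (d).
\end{example}

\section{The Hennessy--Milner Property}\label{sec:HM}

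We first prove the converse of Theorem~\ref{thm:pres}, and then bound the depth of
the formulas it requires.

\subsection{Characterisation of ATL$^*$-Equivalence}

\begin{theorem}\label{thm:HM}
Let $\G$ and $\G'$ be image-finite, $q\in S$ and $q'\in S'$. The following are
equivalent:
\begin{enumerate}
\item some tracking bisimulation for $\Co$ relates $q$ and $q'$;
\item $q\equiv q'$;
\item $q$ and $q'$ satisfy the same $\Co$-formulas without $U$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:pres} and symmetry, it suffices to show that the relation $Z$
described in (3) is a tracking simulation. It preserves labels. For each
$(s,s')\notin Z$ fix a $U$-free $\Co$-formula $\phi_{s,s'}$ that is true at $s$ and
false at $s'$.

Let $q\,Z\,q'$ and let $\sigma$ be a strategy for $A\in\Co$. For $k\ge1$, let $K_k$
be the set of strategies $\sigma'$ for $A$ in $\G'$ that satisfy
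Proposition~\ref{prop:runs}(iii) for all $h'$ of length $k$. We claim that
$K_k\ne\emptyset$.

Let $P_k$ be the set of paths of length $k$ in $\pre(q,\sigma)$. Let $B_k$ be the
set of states of $\G'$ reachable from $I_A(q')$ in fewer than $k$ steps, by any
actions. Both sets are finite, so we may define
\[
\chi_s=\bigwedge_{s'\in B_k,\ (s,s')\notin Z}\phi_{s,s'},\qquad
\psi_k=\bigvee_{h\in P_k}\ \bigwedge_{j<k}X^j\chi_{h[j]} .
\]
As $s\models\chi_s$ for all $s$, the strategy $\sigma$ witnesses
$q\models\coop{A}\psi_k$. This formula is $U$-free, so some $\sigma'$ witnesses it
at $q'$. A state $s'\in B_k$ satisfies $\chi_s$ only if $s\,Z\,s'$. Hence
$\sigma'\in K_k$, which proves the claim.

The strategies for $A$ in $\G'$ form a product of finite sets of actions, which is
compact in the product topology. Each $K_k$ is closed, since membership depends
only on the actions chosen on $B_k$. Moreover $K_{k+1}\subseteq K_k$, since finite
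paths can be extended. So some $\sigma'$ lies in every $K_k$. It satisfies (iii),
and Proposition~\ref{prop:runs} provides the required tracker.
\end{proof}

\begin{remark}
Image-finiteness cannot simply be dropped. Take one agent with one action and
perfect information. Let $q$ have, for every $j\in\mathbb N$, a looping successor
labelled $\{p_j\}$. Let $q'$ be a copy of $q$ with one more looping successor,
labelled $\emptyset$. Once the labels are restricted to finitely many atoms, the
two states are tracking bisimilar. Hence $q\equiv q'$. But with all the atoms
present, no tracker can match the extra successor.
\end{remark}

\subsection{The Depth of Separating Formulas}

\emph{Landau's function} $g(n)$ is the largest least common multiple of positive
integers with sum $n$. It is non-decreasing, and
$\ln g(n)\sim\sqrt{n\ln n}$~\cite{Landau}.

We use a classical fact about a binary relation $M$ on $n$
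points~\cite{Schwarz1,Schwarz2,Markowsky}. The sequence $M^0,M^1,\dots$ is
periodic from the exponent $(n-1)^2+1$ onwards. Its period is the least common
multiple, over the strongly connected components that contain a cycle, of the
greatest common divisor of their cycle lengths. This period is at most $g(n)$, so
\begin{equation}\label{eq:powers}
|\{M^i\mid i\ge0\}|\le n^2+g(n).
\end{equation}

Spelling out a shortest unmatched path with $X$ would give only an exponential
bound on depth. We shall see that such a path has no long repetitions, which lets
$U$ describe it more economically. A \emph{$k$-th power} is a word $v^k$ with $v$
non-empty. In LTL over an alphabet $\Gamma$, the letters serve as mutually
exclusive atoms.

\begin{lemma}\label{lem:word}
Let $k\ge2$ and suppose that no factor of $w\in\Gamma^+$ is a $k$-th power. Then
there is an LTL formula $[w]$ of depth at most $k+4k\lceil\log_2|w|\rceil$ that
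holds on exactly the infinite words beginning with $w$.
\end{lemma}

\begin{proof}
Put $\ell_0=k$ and $\ell_{j+1}=\ell_j+\lfloor\ell_j/k\rfloor$. By induction on $j$
we construct such a formula $[y]$, of depth at most $k+2j$, for every non-empty
factor $y$ of $w$ with $|y|\le\ell_j$. For $j=0$ take
$\bigwedge_{i<|y|}X^iy[i]$.

For the step, write $\ell=\ell_j$ and let $|y|=\ell+e$ with $1\le e\le\ell/k$. Let
$y_i$ be the factor of length $\ell$ at position $i$ of $y$, for $0\le i\le e$.
These words are pairwise distinct. Indeed, if $y_i=y_{i+p}$ with $p\ge1$, then the
factor of length $\ell+p$ at position $i$ has period $p$. As $kp\le\ell$, it would
begin with a $k$-th power. Now define
\[
[y]=[y_0]\wedge\Big(\Big(\bigvee_{i<e}\big([y_i]\wedge X[y_{i+1}]\big)\Big)
\;U\;[y_e]\Big).
\]
This formula has depth at most $k+2j+2$ and holds on every word beginning with
$y$.

Conversely, suppose that it holds on $\xi$, with the until fulfilled at position
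$m$. The formulas $[y_i]$ exclude each other. So by induction $[y_i]$ holds at
position $i$ for every $i\le\min(m,e)$. If $m<e$, both $[y_m]$ and $[y_e]$ would
hold at position $m$. Hence $m\ge e$, and $\xi$ begins with $y$.

Finally $\ell_{j+1}\ge(1+\frac1{2k})\ell_j$, so $\ell_j$ at least doubles every
$2k$ steps. Thus $\ell_j\ge|w|$ for $j=2k\lceil\log_2|w|\rceil$.
\end{proof}

We state the bound for one structure. Two structures are compared through their
disjoint union.

\begin{theorem}\label{thm:upper}
In an iCGS with $n$ states, any states $q\not\equiv q'$ are separated by an
$\Co$-formula of depth $O(n^3g(n))$. The implied constant is absolute.
\end{theorem}

\begin{proof}
Put $k=n(n^2+g(n))+1$ and $\Delta=9nk+1$. Let $E_d$ relate the states that agree on
all $\Co$-formulas of depth at most $d$. As the structure is finite, each
$E_d$-class is defined in it by one such formula. We claim that if
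$E_d=E_{d+\Delta}$, then $E_d$ is a tracking bisimulation.

Suppose not. Since $E_d$ is symmetric and preserves labels, there are states
$q\,E_d\,q'$ and a strategy $\sigma$ for some $A\in\Co$ such that
Proposition~\ref{prop:runs}(iii), with $Z=E_d$, fails for every $\sigma'$. For each
$\sigma'$ choose a shortest $h'\in\pre(q',\sigma')$ with $T(h')=\emptyset$. Let
$w_{\sigma'}$ be the word of $E_d$-classes along $h'$.

The pairs $(T(h''),\last(h''))$, for the non-empty prefixes $h''$ of $h'$, are
pairwise distinct. Otherwise we could delete the segment between two equal pairs,
and by~\eqref{eq:rec} obtain a shorter path in $\pre(q',\sigma')$ with empty $T$.
In particular $|w_{\sigma'}|\le n2^n\le2^{2n}$.

Next suppose that $w_{\sigma'}=yv^kz$ with $v$ non-empty. For $1\le i\le k$, let
$h'_i$ be the prefix of $h'$ of length $|yv^i|$. Let $M$ relate $s$ to $t$ if there
is a $\sigma$-path $s\,t_1\dots t_{|v|}$ ending in $t$ such that the classes of
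$t_1,\dots,t_{|v|}$ spell $v$. By~\eqref{eq:rec}, $T(h'_i)$ is the image of
$T(h'_1)$ under $M^{i-1}$. By~\eqref{eq:powers}, the $k$ pairs
$(T(h'_i),\last(h'_i))$ then take at most $k-1$ values, a contradiction.

So Lemma~\ref{lem:word} applies and gives $[w_{\sigma'}]$ of depth at most
$k+8nk\le9nk$. Replace each letter in it by the formula defining that class, and
let
\[
\phi=\coop{A}\bigwedge_{\sigma'}\neg[w_{\sigma'}].
\]
This formula has depth at most $d+\Delta$. It holds at $q$, because no path in
$\pre(q,\sigma)$ spells any $w_{\sigma'}$. It fails at $q'$, because every
$\sigma'$ has an outcome beginning with $w_{\sigma'}$. This contradicts
$E_d=E_{d+\Delta}$ and proves the claim.

The chain of equivalences $E_0\supseteq E_\Delta\supseteq E_{2\Delta}\supseteq\cdots$
has at most $n-1$ strict steps. Hence $E_{j\Delta}=E_{(j+1)\Delta}$ for some $j<n$.
By the claim and Theorem~\ref{thm:pres}, $E_{j\Delta}$ equals $\equiv$. Finally
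$n\Delta=O(n^3g(n))$, since $n^2=O(g(n))$.
\end{proof}

\section{Case Study: Automata as Game Structures}\label{sec:case}

We now show how large the width and the depth must be. The structures in this
section are deterministic and have two agents with perfect information. The two
semantics therefore coincide.

\subsection{iCGS Models}

By an \emph{automaton} we mean a nondeterministic finite automaton
$N=(Q,\delta,F)$ over $\{0,1\}$ in which all states are initial, and $Q$ and all
sets $\delta(p,a)$ are non-empty. Its language $L(N)$ consists of the labels of the
paths that end in $F$. It is \emph{universal} if $L(N)=\{0,1\}^*$.

Given $N$, take a new final state $u\notin Q$ with
$\delta(u,0)=\delta(u,1)=\{u\}$. The structure $\G_N$ has the states in the table
below. Each carries exactly one atom and has one or two \emph{options}, which are
sets of states. There is one state $e_D$ for each set $D$ of the form
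$\delta(p,1)$ with $p\in Q\cup\{u\}$.

\begin{center}
\begin{tabular}{lll}
\hline
state & atom & options\\
\hline
$r_0$ & $\at{root}$ & $\{s_0,u\}$\\
$r_1$ & $\at{root}$ & $\{s_0,u\}$ and $\{s_0\}\cup Q$\\
$p\in Q\cup\{u\}$ & $\at{hub}$ & \emph{quit}: $\{s_0\}$\\
 & & \emph{run}: $\{s_1,e_{\delta(p,1)}\}\cup\delta(p,0)$, plus $\at{acc}$ if $p$ is final\\
$e_D$ & $\at{one}$ & $D$\\
$s_0,s_1$ & $\at{sw}$ & $\{\at{left}\}$ and $\{\at{right}\}$\\
$c\in\{\at{left},\at{right},\at{acc}\}$ & $c$ & $\{c\}$\\
\hline
\end{tabular}
\end{center}

Number the elements of each option from $0$. At every state, agent~$1$ chooses an
option $O$ and an integer $0\le i<|O|$. Agent~$2$ chooses a non-negative integer
$j$ smaller than the size of the largest option there. The next state is element
number $(i+j)\bmod|O|$ of $O$. So the successors compatible with an action of
agent~$1$ are exactly the members of the chosen option. Those compatible with an
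action of agent~$2$ are the members of all options.

Let $S^\circ$ be the set of states other than the roots $r_0,r_1$. The structure
$\G_N^+$ is defined in the same way, with $S^\circ$ as an extra option at every
state. The part of $\G_N$ reachable from $r_0$ does not depend on $N$. We call it
$\HH$. Its eight states are $r_0,u,e_{\{u\}},s_0,s_1$ and the three sinks.

The idea is as follows. Seen from a hub, quitting is always at least as good as
running, so all hubs look alike to nested formulas. A root, however, also leads
directly to the switch $s_0$. If agent~$1$ wants to go left after the root and
right after a hub, she must use both switches, because she has no memory. She can
then never quit, and the language of $N$ becomes visible.

\subsection{Bisimulations for $\G_N$ and $\G_N^+$}

The \emph{trace set} $\tr(q,\sigma)$ is the set of sequences of atoms along the
paths in $\out(q,\sigma)$. Write $q\preceq_Bq'$ if every trace set of coalition $B$
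at $q$ contains a trace set of $B$ at $q'$. Replacing the option $S^\circ$ by an
original option can only shrink the trace sets of agent~$1$. Hence she never needs
$S^\circ$, and $\preceq_{\{1\}}$ is the same in $\G_N$ and $\G_N^+$.

For a finite or infinite binary word $w$, let $\widehat w$ result from replacing
$0$ by $\at{hub}$ and $1$ by $\at{hub}\;\at{one}$. For
$c,c'\in\{\at{left},\at{right}\}$ and $K\subseteq\{0,1\}^*$, put
\begin{align*}
\Theta(c)={}&\{\at{root}\;\at{sw}\;c^\omega,\ \
              \at{root}\;\at{hub}\;\at{sw}\;c^\omega\},\\
\Theta(K,c,c')={}&\{\at{root}\;\at{sw}\;c^\omega\}
 \cup\{\at{root}\;\widehat w\mid w\in\{0,1\}^\omega\}\\
&\cup\{\at{root}\;\widehat w\;\at{hub}\;\at{sw}\;(c')^\omega\mid w\in\{0,1\}^*\}
 \cup\{\at{root}\;\widehat w\;\at{hub}\;\at{acc}^\omega\mid w\in K\}.
\end{align*}

\begin{lemma}\label{lem:traces}
\mbox{}
\begin{enumerate}
\item If $q,q'\in S^\circ$ have the same label, then $q\preceq_{\{1\}}q'$.
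\item In $\G_N$, the trace sets of agent $1$ at $r_0$ are the sets $\Theta(c)$ and
$\Theta(\{0,1\}^*,c,c')$. At $r_1$ they are these sets, the sets
$\Theta(L(N),c,c')$, and some supersets of sets $\Theta(c)$.
\item In $\G_N^+$, every coalition $B\ne\{1\}$ has the same trace sets at any two
states with the same label.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) This is trivial for the sinks. Both options of a hub in $\G_N$ contain a
switch. So at a state labelled $\at{sw}$, $\at{hub}$ or $\at{one}$, every trace set
contains, respectively,
\[
\at{sw}\;c^\omega,\qquad\at{hub}\;\at{sw}\;c^\omega,\qquad
\at{one}\;\at{hub}\;\at{sw}\;c^\omega
\]
for some $c$. Consider the strategy that quits at all hubs and chooses $c$ at both
switches. From any state with the given label, it produces this trace and no
other.

(2) Let $c$ and $c'$ be the choices at $s_0$ and $s_1$. The option $\{s_0,u\}$
yields $\Theta(c)$ if $u$ quits, and $\Theta(\{0,1\}^*,c,c')$ if $u$ runs. Now take
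the option $\{s_0\}\cup Q$. If some $p\in Q$ quits, the trace set contains
$\Theta(c)$. If all of $Q$ runs, the trace set is $\Theta(L(N),c,c')$, since every
binary word labels a path of $N$.

(3) For $B=\emptyset$ and $B=\{2\}$ we have $\suc(s,\sigma)=S^\circ$ for all $s$ and
$\sigma$. The strategies of $\{1,2\}$ realise exactly the successor functions
$S\to S^\circ$. Exchanging two states with the same label preserves the labelling
and $S^\circ$. It therefore permutes these functions, and carries the traces at one
state to those at the other.
\end{proof}

\begin{proposition}\label{prop:gadget}
In $\G_N^+$, states of $S^\circ$ with the same label satisfy the same ATL$^*$
formulas. Moreover:
\begin{enumerate}
\item if $N$ is universal, then $r_0$ and $r_1$ satisfy the same $\{1\}$-formulas
in $\G_N$, and the same ATL$^*$ formulas in $\G_N^+$;
\item otherwise, in each of the two structures some $\{1\}$-formula separates $r_0$
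from $r_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Z$ relate the states with the same label, and let $Z^\circ$ be its restriction
to $S^\circ$. For $Z$, statement (ii) of Proposition~\ref{prop:runs} says that
$\tr(q',\sigma')\subseteq\tr(q,\sigma)$. The same is true for $Z^\circ$ when
$q,q'\in S^\circ$, because no transition enters a root. So by parts (1) and (3) of
Lemma~\ref{lem:traces}, $Z^\circ$ is a tracking bisimulation on $\G_N^+$ for all
coalitions.

If $N$ is universal, part (2) gives $r_0\preceq_{\{1\}}r_1\preceq_{\{1\}}r_0$. Then
$Z$ is a tracking bisimulation for the coalition $\{1\}$ on $\G_N$, and for all
coalitions on $\G_N^+$. Theorem~\ref{thm:pres} yields the stated equivalences.

If $N$ is not universal, consider the trace set
$\Theta(L(N),\at{left},\at{right})$ at $r_1$. It contains no $\Theta(c)$, since the
two traces of $\Theta(c)$ would require $c=\at{left}$ and $c=\at{right}$. It
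contains no $\Theta(\{0,1\}^*,c,c')$ either, since $w\mapsto\widehat w$ is injective
and some word is rejected. Thus $r_1\not\preceq_{\{1\}}r_0$. By
Proposition~\ref{prop:runs}, no tracking bisimulation for the coalition $\{1\}$
relates $r_1$ to $r_0$. Theorem~\ref{thm:HM} gives a separating formula.
\end{proof}

\subsection{Lower Bounds on Width and Depth}

On $n$ states, every tracker has width $n$. This is optimal up to a constant
factor.

\begin{theorem}\label{thm:width}
For every $m\ge1$ there is a structure $\G_N^+$ with $2m+9$ states in which $r_1$
and $r_0$ satisfy the same ATL$^*$ formulas, but are not related by any tracking
bisimulation for the coalition $\{1\}$ of width less than $m$.
\end{theorem}

\begin{proof}
Let $Q=\mathbb Z_m$, $F=\{0\}$ and $\delta(p,a)=\{p+1\}$ for both letters. This
automaton is universal, so the roots are equivalent.

Let $Z$ be a tracking bisimulation for $\{1\}$ with $r_1\,Z\,r_0$. Let $\sigma$ be a
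strategy of $\G_N$ that chooses $\{s_0\}\cup Q$ at $r_1$, runs on $Q$, and goes left
at $s_0$ and right at $s_1$. Take an answer $\sigma'$ and a tracker $W$ covering
$(r_1,r_0)$. Then
$\tr(r_0,\sigma')\subseteq\Theta(\{0,1\}^*,\at{left},\at{right})$.

In the latter set, no atom is followed by each of $\at{left}$, $\at{right}$ and
$\at{hub}$. So $\sigma'$ does not use $S^\circ$ at any state it reaches. The set
contains no $\Theta(c)$, so $\sigma'$ runs at $u$. Hence both $u$ and $\at{acc}$
belong to $\suc(u,\sigma')$.

By (T1) and (T2) there are pairs $(T_j,u)\in W$ with $T_0\subseteq Q$ and
$T_{j+1}\subseteq T_j+1$ for all $j$. Applying (T2) to the successor $\at{acc}$
shows that $0\in T_j$. So $-j\in T_0$ for every $j$, and $|T_0|=m$.
\end{proof}

For depth we need a standard stuttering property~\cite{Wolper,KS}, whose short
proof we include. The \emph{$X$-depth} of a formula counts only nested occurrences
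of $X$.

\begin{lemma}\label{lem:stutter}
Let $\psi$ be an LTL formula of $X$-depth less than $k$. For every finite word $y$,
letter $a$ and infinite word $\xi$, we have $ya^k\xi\models\psi$ iff
$ya^{k+1}\xi\models\psi$.
\end{lemma}

\begin{proof}
We use induction on $\psi$, for all $k$ and $y$. As $k\ge1$, the first letters
agree, which handles atoms. The Boolean cases are clear. For $X\psi_1$, apply the
hypothesis with the first letter of $y$ removed, or with $k-1$ if $y$ is empty. For
$\psi_1U\psi_2$, list the truth values of $(\psi_1,\psi_2)$ along the two words. By
the hypothesis, the second list is the first with the entry for the suffix $a^k\xi$
repeated once. Such a repetition does not affect an until.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $n\ge12$ there is a structure $\G_N^+$ with $n$ states in which some
$\{1\}$-formula separates $r_0$ from $r_1$, but no ATL$^*$ formula of $X$-depth less
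than $g(n-10)$ does.
\end{theorem}

\begin{proof}
Choose positive integers $n_1,\dots,n_t$ with sum $n-10$ and least common multiple
$k=g(n-10)\ge2$. Let $Q$ consist of the pairs $(j,i)$ with $1\le j\le t$ and
$i\in\mathbb Z_{n_j}$. Letter $0$ sends $(j,i)$ to $(j,i+1)$. Letter $1$ sends every
state to $\{(1,0),\dots,(t,0)\}$. The state $(j,i)$ is final iff $i\ne-1$ in
$\mathbb Z_{n_j}$. The states of $\G_N^+$ are those of $Q$ and $\HH$, the root
$r_1$, and one more state $e_D$. So there are $n$ of them.

Every word $0^i$ is accepted, because some cycle has a final state. A word $v10^i$
is rejected iff $i\equiv-1\pmod k$. Thus $N$ is not universal, and
Proposition~\ref{prop:gadget} separates the roots. Moreover, every rejected word has
the form $v0^{k-1}$ with $v0^k$ accepted.

We show by induction that the roots agree on each formula of $X$-depth less than
$k$. Only the case $\coop{B}\psi$ needs an argument. By the induction hypothesis and
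Proposition~\ref{prop:gadget}, the truth of each state subformula of $\psi$ depends
only on the label of the state. So we may take $\psi$ to be an LTL formula of
$X$-depth less than $k$. For $B\ne\{1\}$, Lemma~\ref{lem:traces}(3) finishes the
case.

For $B=\{1\}$ it is enough to consider strategies of $\G_N$. By
Lemma~\ref{lem:traces}(2), we need only show that if $\psi$ holds throughout
$\Theta(L(N),c,c')$, then it holds throughout $\Theta(\{0,1\}^*,c,c')$. An additional
trace comes from a rejected word $v0^{k-1}$, so it equals
$\at{root}\;\widehat v\;\at{hub}^k\;\at{acc}^\omega$. The trace
$\at{root}\;\widehat v\;\at{hub}^{k+1}\;\at{acc}^\omega$ comes from the accepted word
$v0^k$ and satisfies $\psi$. Lemma~\ref{lem:stutter} completes the proof.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower}, with Landau's estimate, give the
following.

\begin{corollary}
Let $D(n)$ be the least depth that suffices to separate all ATL$^*$-inequivalent
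states in all iCGS with $n$ states. Under either semantics and for $n\ge12$,
\[
g(n-10)\le D(n)\le O(n^3g(n)),\qquad\text{and hence}\qquad
D(n)=e^{(1+o(1))\sqrt{n\ln n}}.
\]
\end{corollary}

\section{Computational Complexity}\label{sec:complexity}

In this section structures are finite and given explicitly, with all their
transitions listed. The family $\Co$ is either listed or equal to $2^{Ag}$.

Both upper bounds rest on one observation. Fix a width
$\kappa\in\{1,2,\dots,\infty\}$. Say that a pair \emph{fails for $Z$} if it violates
a condition of Definition~\ref{def:bisim} for $Z$, or its reverse violates one for
$Z^{-1}$, when only trackers of width $\kappa$ are allowed.

\begin{lemma}\label{lem:delete}
No tracking bisimulation of width $\kappa$ contains $(q,q')$ iff there are distinct
pairs $z_1,\dots,z_m=(q,q')$ such that each $z_j$ fails for
$(S\times S')\setminus\{z_1,\dots,z_{j-1}\}$.
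\end{lemma}

\begin{proof}
A pair that fails for $Z$ also fails for every subset of $Z$. So by induction no
$z_j$ in such a sequence lies in a bisimulation of width $\kappa$. Conversely, start
from $S\times S'$ and delete failing pairs one at a time for as long as possible.
What remains is a bisimulation of width $\kappa$, so $(q,q')$ has been deleted.
\end{proof}

\begin{theorem}\label{thm:pspace}
Under either semantics, deciding $q\equiv q'$ is \PSPACE-complete. On deterministic
two-agent structures with perfect information, it is \PSPACE-hard in each of these
cases:
\begin{enumerate}
\item for full ATL$^*$;
\item for $\{1\}$-formulas, when $q'$ is the state $r_0$ of the fixed structure
$\HH$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:HM}, it suffices to run the deletion procedure above with
$\kappa=\infty$. Coalitions and strategies have polynomial size, so they can be
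enumerated in polynomial space. Given $Z,\sigma,\sigma'$ and a pair,
Proposition~\ref{prop:runs} says that no tracker covers the pair iff
$T(h')=\emptyset$ for some $h'$. We can guess $h'$ state by state, storing only
$\last(h')$ and $T(h')$ and updating them by~\eqref{eq:rec}. Savitch's theorem then
gives the upper bound.

Universality of binary nondeterministic automata in which all states are initial is
\PSPACE-complete~\cite[Theorem~4]{KRS}. Adding a non-final sink makes every
$\delta(p,a)$ non-empty and keeps the language. The structures $\G_N$ and $\G_N^+$
can be built in polynomial time, and $r_0$ satisfies the same formulas in $\G_N$ and
in $\HH$. Both lower bounds now follow from Proposition~\ref{prop:gadget}.
\end{proof}

\begin{corollary}
Unless the polynomial hierarchy equals \PSPACE, no notion of bisimilarity decidable
in that hierarchy coincides with ATL$^*$-equivalence, or with equivalence for
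$\{1\}$-formulas, on finite structures.
\end{corollary}

This covers every definition made of a fixed number of quantifiers over relations
on states and (partial) strategies, followed by a polynomial-time test.

We turn to the incomplete relations. The next reduction extends the satisfiability
encoding of Bulling and Jamroga~\cite{BJ}, together with the skip action added to it
in~\cite[Theorem~11]{BCDJK}.

\begin{proposition}\label{prop:sandwich}
Let $A=\{1,2\}$. Every relation between finite pointed two-agent iCGS that contains
neighbourhood bisimilarity for $A$ and preserves all $A$-formulas is $\Pi^P_2$-hard.
\end{proposition}

\begin{proof}
We reduce from the truth of sentences $\forall Y\exists Y'\,\Phi$ with $\Phi$ in
conjunctive normal form, which is $\Pi^P_2$-complete~\cite{Stockmeyer}. We may
assume that $\Phi$ has a clause and that no clause is empty.

The structure $\G'$ has a state $q$, a \emph{grid} state $(C,v)$ for every clause $C$
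and every variable $v\in Y\cup Y'$, and looping sinks $\at{ok}$, $\at{bad}$ and
$t_{y,b}$ for $y\in Y$ and $b\in\{0,1\}$. Every state has its own atom, with the same
name. Outside the grid, each agent has one action and knows the state. The
successors of $q$ are all the grid states.

At $(C,v)$, agent~$1$ observes only $C$ and chooses a literal of $C$. Agent~$2$
observes only $v$ and chooses a bit $b$. One successor is $t_{v,b}$ if $v\in Y$, and
$\at{ok}$ otherwise. If the chosen literal has variable $v$ and is falsified by $b$,
then $\at{bad}$ is a second successor.

The structure $\G$ is the same, except that agent~$1$ has an extra action
\emph{skip} on the grid, which yields only the first successor. In both structures
the grid is a single neighbourhood, and a strategy of agent~$2$ is a valuation of
the variables.

Suppose that the sentence is true. We claim that the identity is a neighbourhood
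bisimulation. Only condition (c) on the grid needs checking. A partial strategy of
$\G'$ is answered by itself. A partial strategy of $\G$ with valuation $\beta$ is
answered by a valuation that satisfies $\Phi$ and agrees with $\beta$ on $Y$,
together with a true literal in each clause. At every grid state, this answer has
just one successor, which is also a successor under the given strategy.

Suppose that the sentence is false, and let $\beta:Y\to\{0,1\}$ have no satisfying
extension. The formula
\[
\coop{A}XX\Big(\at{ok}\vee\bigvee_{y\in Y}t_{y,\beta(y)}\Big)
\]
holds at $q$ in $\G$, by skipping. A witness in $\G'$ would extend $\beta$ and avoid
$\at{bad}$, so it would select a true literal in every clause. Hence the formula
fails at $q$ in $\G'$. Since $I_A(q)=\{q\}$, this argument applies to both
semantics.
\end{proof}

\begin{theorem}\label{thm:pi2}
For every fixed finite $\kappa\ge1$, deciding whether a tracking bisimulation of
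width $\kappa$ relates two given states is $\Pi^P_2$-complete.
\end{theorem}

\begin{proof}
Hardness follows from Propositions~\ref{prop:old} and~\ref{prop:sandwich} and
Theorem~\ref{thm:pres}.

Given $Z,\sigma,\sigma'$, the largest $Z$-tracker of width $\kappa$ can be computed
in polynomial time. Start from the polynomially many pairs that satisfy (T1), and
repeatedly remove those that violate (T2). To certify that two states are not
related, guess the sequence in Lemma~\ref{lem:delete}. For each $z_j$ whose labels
agree, also guess a direction, a coalition and a strategy that has no answer. It
remains to check that, for all $j$ and all answers, the largest tracker does not
cover the pair. Thus the complement of the problem is in $\Sigma^P_2$.
\end{proof}

\begin{remark}
By Proposition~\ref{prop:sandwich}, neighbourhood bisimilarity is $\Pi^P_2$-hard. It
also lies in $\Sigma^P_3$. Guess $R$, and check (a), (b) and (d) in both directions
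in polynomial time. Then check, for each pair of neighbourhoods met by $R$ and each
direction, that every partial strategy has an answer satisfying (c). For two given
partial strategies, (c) is a polynomial-time test. So the $\Sigma^P_5$ bound, which
was suspected to be tight in~\cite{BCDJK}, is not tight unless the polynomial
hierarchy collapses.
\end{remark}

\section{Conclusions}

We have extended the preservation theorem of~\cite{BCDJK} to an exact
characterisation of memoryless ATL$^*$-equivalence on image-finite structures, for
the objective and the subjective semantics. On finite structures the equivalence is
\PSPACE-complete, and the worst-case separating depth is governed by Landau's
function. Bisimulations of fixed width justify more model reductions than
neighbourhood bisimulations. Their complexity matches the $\Pi^P_2$ lower bound that
holds for every sound extension of neighbourhood bisimilarity.

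\para{Future Work.}
We have not determined the exact complexity of neighbourhood bisimilarity, which is
$\Pi^P_2$-hard and in $\Sigma^P_3$. It would also be useful to find natural classes
of models, such as those of voting protocols, on which a small width is already
complete, and to see whether the lower bounds persist for strategies with bounded
memory.

\end{document}
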